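\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\FN}[1]{\|#1\|_{\mathrm F}}
\newcommand{\FS}[1]{\|#1\|_{\mathrm F}^2}
\newcommand{\Round}{\mathit{Round}}
\newcommand{\SketchSVD}{\mathit{SketchSVD}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Tr}{Tr}

\title{Optimal CUR Decompositions by One-Pass Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Boutsidis and Woodruff showed how to find, in input-sparsity time,
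$O(k/\eps)$ columns $C$ and $O(k/\eps)$ rows $R$ of a matrix $A$, and a matrix
$U$ of rank $k$, for which $\FS{A-CUR}$ is at most $1+\eps$ times the optimal
rank $k$ error. We give a short proof of this theorem from first principles.
Both the columns and the rows are chosen by a loop that visits each index once,
tosses a coin, and makes a rank-one update. Its analysis is a variance
computation, with no spectral sparsification, matrix concentration, or separate
adaptive sampling stage. Fixing the coins greedily proves their deterministic
theorem as well.
\end{abstract}

\section{Introduction}\label{sec:intro}

A CUR decomposition approximates a matrix by means of a few of its own columns
and rows. Unlike singular vectors, these inherit the sparsity and the meaning of
the data. The benchmark for accuracy is $A_k$, the rank $k$ truncation of the
singular value decomposition (SVD) of $A$.

\begin{definition}[Relative-error CUR]\label{def:cur}
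Let $A\in\R^{m\times n}$, $1\le k<\rank(A)$ and $0<\eps<1$. A
\emph{$(1+\eps)$-error CUR} of $A$ consists of a matrix $C$ formed from $c$
columns of $A$, a matrix $R$ formed from $r$ rows of $A$, and
$U\in\R^{c\times r}$, such that
\[
\FS{A-CUR}\le(1+\eps)\FS{A-A_k}.
\]
\end{definition}

Boutsidis and Woodruff~\cite{BW} attained the optimal parameters
$c,r=O(k/\eps)$ and $\rank(U)=k$, in time nearly proportional to the number
$\nnz(A)$ of nonzero entries of $A$. Starting from an approximate SVD, their
proof uses:
\begin{enumerate}
\item leverage-score sampling, analyzed by matrix concentration;
\item a sketched, dual-set form of the barrier method of Batson, Spielman and
Srivastava (BSS)~\cite{BSS,BDM};
\item two adaptive sampling theorems, accelerated by the Johnson--Lindenstrauss
lemma;
\item a sketched rank $k$ approximation inside the span of $C$;
\item a sketched regression that produces $U$.
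\end{enumerate}
Here all five are replaced by one elementary lemma, applied twice.

\subsection{Outline}
Subsections~\ref{sec:con} and~\ref{sec:over} state the results and the idea, and
Section~\ref{sec:prior} compares them with earlier work.
Section~\ref{sec:old} recalls the approximate SVD, with a proof.
Section~\ref{sec:new} contains the new argument. The main theorem is deduced in
Section~\ref{sec:rand}. Sections~\ref{sec:det} and~\ref{sec:lower}, which the
main theorem does not need, cover the deterministic algorithm and the lower
bound.

\subsection{Summary of contributions}\label{sec:con}
We give a new proof of the following statement.

\begin{theorem}\label{thm:main}
There is a randomized algorithm that, given $A\in\R^{m\times n}$,
$1\le k<\rank(A)$ and $0<\eps<1$, returns $c=O(k/\eps)$ columns $C$ of $A$,
$r=O(k/\eps)$ rows $R$ of $A$, and $U\in\R^{c\times r}$ with $\rank(U)=k$, such
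that with probability at least $0.6$,
\[
\FS{A-CUR}\le(1+\eps)\FS{A-A_k}.
\]
Its running time is $O(\nnz(A)+mk^2/\eps+nk^6/\eps^4)$.
\end{theorem}

This contains the main theorem of~\cite{BW}, where the running time is
$O(\nnz(A)\log n+(m+n)\poly(\log n,k,1/\eps))$. The logarithms were first removed
in~\cite{SWZ}. Our proof assumes only textbook linear algebra, including the
optimality of the truncated SVD, and Markov's inequality.

The second result of~\cite{BW} is a deterministic algorithm with the same
parameters and running time $O(mn^3k/\eps)$. Theorem~\ref{thm:det} recovers it at
the cost of one SVD and $O(mnk^2+(m+n)k^2/\eps)$ further operations.

\subsection{Overview of techniques}\label{sec:over}
Let $V\in\R^{n\times k}$ have orthonormal columns, and suppose that $AVV\T$
approximates $A$ well. The factor $AV$ involves every column of $A$. We round $V$
to a matrix $W$ with only $O(k/\eps)$ nonzero rows, so that $AW$ involves only
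that many columns, while
\begin{equation}\label{eq:goal}
\Ex\FS{A-AWV\T}\le(1+\eps)\FS{A-AVV\T}.
\end{equation}
Next, we take an orthonormal basis $Z$ of the column span of $AW$ and round it in
the same way to a matrix $Y$. Each arrow in
\[
A_k\ \longrightarrow\ AVV\T\ \longrightarrow\ AWV\T\ \longrightarrow\
ZZ\T A\ \longrightarrow\ ZY\T A
\]
costs a factor of at most $1+\eps$. The last matrix is a CUR: the columns of $Z$
are combinations of a few columns of $A$, and the rows of $Y\T A$ are
combinations of a few rows.

The rounding starts from $W=V$ and treats the rows in order. Write $v_i\T$ and
$w_i\T$ for the $i$th rows of $V$ and $W$. Step $i$ adds to $W$ a random multiple
of $(e_i-Wv_i)w_i\T$. Such a move preserves the identity $V\T W=I$ and all zero
rows of $W$. The multiplier has mean zero and takes two values, one of which
erases row $i$. We choose the other value so that the step adds to the expected
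error about $\eps$ times the squared norm of the $i$th residual column. Row $i$
then survives with probability $O(\|w_i\|^2/\eps)$. Summing over $i$ suggests
both~\eqref{eq:goal} and the count $O(\FS{V}/\eps)=O(k/\eps)$. The residual and
the rows $w_i$ change during the pass, and two quadratic potentials account for
that change.

\section{Related work}\label{sec:prior}

Drineas, Mahoney and Muthukrishnan~\cite{DMM} obtained the first relative-error
CUR. The plan of solving two sampled regression problems in succession, which we
follow, goes back to them. Wang and Zhang~\cite{WZ} reduced the sample sizes by
adaptive sampling. Boutsidis and Woodruff~\cite{BW} reached the optimal sizes,
and we retain their idea of choosing the rows against a $k$-dimensional subspace
of the span of $C$. Their proof is also presented in~\cite{Woo}, and it is the
reference given for the theorem in the recent survey~\cite[Section~11.3]{EKN}.
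Song, Woodruff and Zhong~\cite[Theorem~C.48]{SWZ} improved the running time,
again relying on BSS sparsification. Table~\ref{tab} lists these results.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|l|l|}\hline
Reference & $c$ & $r$ & $\rank(U)$ & Leading cost\\\hline
\cite{DMM} & $O(k\log k/\eps^2)$ & $O(c\log c/\eps^2)$ & $\le c$ & SVD\\
\cite{WZ} & $O(k/\eps)$ & $O(k/\eps^2)$ & $\le c$ & $O(mnk/\eps)$\\
\cite{BW} & $O(k/\eps)$ & $O(k/\eps)$ & $k$ & $O(\nnz(A)\log n)$\\
\cite{SWZ} & $O(k/\eps)$ & $O(k/\eps)$ & $k$ & $O(\nnz(A))$\\
Theorem~\ref{thm:main} & $O(k/\eps)$ & $O(k/\eps)$ & $k$ & $O(\nnz(A))$\\\hline
\cite{BW}, deterministic & $O(k/\eps)$ & $O(k/\eps)$ & $k$ & $O(mn^3k/\eps)$\\
Section~\ref{sec:det}, deterministic & $O(k/\eps)$ & $O(k/\eps)$ & $k$ &
SVD $+\ O(mnk^2)$\\\hline
\end{tabular}
\caption{Algorithms for $(1+\eps)$-error CUR. Terms of the form
$(m+n)\poly(\log n,k,1/\eps)$ are omitted.}\label{tab}
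\end{table}

The result closest to our rounding lemma is the active regression theorem of
Chen and Price~\cite[Theorem~1]{CP}. Applied to each row of $A$, it
gives~\eqref{eq:goal} with $O(k/\eps)$ nonzero rows. Inserting it into the plan
above is the shortest other route to Theorem~\ref{thm:main} that we know. That
route still contains the barrier method: Chen and Price run the randomized BSS
process of Lee and Sun~\cite{LS}, obtain a two-sided spectral approximation,
show that the weights are well balanced, and then analyze weighted least
squares. Thus the guarantee of Lemma~\ref{lem:round} is known up to constants.
What we believe to be new is the procedure and its proof, in which no matrix is
inverted and no eigenvalue is estimated.

The procedure has several antecedents. Derezi\'nski and Warmuth~\cite{DW} delete
rows at random so that the pseudo-inverse is a martingale, and our update is the
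Sherman--Morrison update of a weighted pseudo-inverse when one weight changes.
Their volume sampling gives the factor $k+1$ with $k$ indices, as does the
pivoting method of Cortinovis and Kressner~\cite{CK}, whose approximations also
have the form $AWV\T$. A leveraged variant gives $1+\eps$ with
$O(k\log k+k/\eps)$ indices~\cite{DWH}. A single pass of adaptive keep-or-drop
decisions appears in the online BSS algorithm of Cohen, Musco and
Pachocki~\cite{CMP}, which maintains two barrier matrices. Mean-zero rounding
steps that preserve linear constraints are classical in survey
sampling~\cite{DT}.

\section{Tools from existing literature}\label{sec:old}

\subsection{Notation and the SVD}
We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the standard basis
vectors, and $W_J$ for the rows of $W$ indexed by $J$. The top $k$ left and right
singular vectors of $A$ form $U_k$ and $V_k$, so that
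$A_k=U_kU_k\T A=AV_kV_k\T$. Throughout,
\[
\tau=\FS{A-A_k}>0.
\]
Every matrix $B$ of rank at most $k$ has $\FS{A-B}\ge\tau$. If $Z$ has
orthonormal columns, then $ZZ\T A$ is closest to $A$ among the matrices whose
columns lie in the span of $Z$. Running times count operations on real numbers,
with the customary charge of $O(mn\min\{m,n\})$ for an $m\times n$ SVD.

\subsection{Input-sparsity-time approximate SVD}
The next lemma serves only to make the algorithm fast; otherwise $V=V_k$ would
do. A guarantee of this kind is due to Clarkson and Woodruff~\cite{CW} and is
quoted in~\cite{BW}. For completeness we include a proof, which combines the
second moment bound of~\cite{MM,NN} with the projection-cost argument
of~\cite{CEMMP}.

\begin{lemma}\label{lem:svd}
In time $O(\nnz(A)+m+nk^6/\eps^4)$ one can compute
$V=\SketchSVD(A,k,\eps)\in\R^{n\times k}$ with orthonormal columns such that
$\FS{A-AVV\T}\le(1+\eps)\tau$ with probability at least $0.9$.
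\end{lemma}

\begin{proof}
Let $s=\lceil1280\,k(k+1)^2/\eps^2\rceil$. Let $S\in\R^{s\times m}$ have
independent columns, each with a single nonzero entry, a random sign in a
uniformly random position. Let $V$ hold the top $k$ right singular vectors of
$SA$. This takes time $O(\nnz(A)+m+ns^2)$.

The matrix $D=S\T S-I$ has zero diagonal, and its entries above the diagonal are
uncorrelated, with mean $0$ and variance $1/s$. So for a fixed matrix $F$ with
rows $f_i\T$,
\[
\Ex\FS{F\T DF}=\frac1s\sum_{i<j}\FS{f_if_j\T+f_jf_i\T}\le\frac2s\FN{F}^4 .
\]
Put $E=A-A_k$ and $F=[\,U_k,\ E/\sqrt\tau\,]$, so that $\FS F=k+1$. By Markov's
inequality, $\FN{F\T DF}\le\delta:=\eps/(8\sqrt k)$ with probability at least
$0.9$. In that event,
\[
\FN{U_k\T DU_k}\le\delta,\qquad \FN{U_k\T DE}\le\delta\sqrt\tau,\qquad
\FN{E\T DE}\le\delta\tau .
\]
Let $P=VV\T$, $B=A(I-P)$, $\rho=\FS B$ and $X=U_k\T B$. Then $\tau\le\rho$,
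$\FS X\le\rho$ and $B=U_kX+E(I-P)$. Therefore
\begin{align*}
\FS{SB}&=\rho+\Tr(E\T DE)+\Tr(X\T U_k\T DU_kX)
+2\Tr\bigl(X\T U_k\T DE(I-P)\bigr)-\Tr(PE\T DE)\\
&\ge\rho+\Tr(E\T DE)-(1+2+\sqrt k)\,\delta\rho
\ \ge\ (1-\eps/2)\rho+\Tr(E\T DE).
\end{align*}
Since $SAP$ is a best rank $k$ approximation of $SA$, we also have
$\FS{SB}\le\FS{SA-SA_k}=\tau+\Tr(E\T DE)$. Hence
$\rho\le\tau/(1-\eps/2)\le(1+\eps)\tau$.
\end{proof}

\section{A new column subset selection tool}\label{sec:new}

Algorithm~\ref{alg:round} is the rounding procedure. It reads only $V$. If $t=0$
then $p=1$, so it never divides by zero.

\begin{algorithm}[ht]
\caption{$[W,J]=\Round(V,\eps)$}\label{alg:round}
\textbf{Input:} $V$ with orthonormal columns and rows $v_1\T,\dots,v_n\T$;
$0<\eps<1$.\\
\textbf{Output:} a matrix $W$ of the same shape as $V$; a set
$J\subseteq\{1,\dots,n\}$.
\begin{algorithmic}[1]
\STATE $W\leftarrow V$, \ $J\leftarrow\emptyset$, \
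$\theta\leftarrow\eps/(1+\eps)$.
\FOR{$i=1,\dots,n$}
\STATE Let $w\T$ be the current $i$th row of $W$. If $w=0$, skip to the next $i$.
\STATE $t\leftarrow1-w\T v_i$, \ $p\leftarrow\|w\|^2/(\|w\|^2+\theta t^2)$.
\STATE With probability $p$, \emph{keep} $i$: add it to $J$ and set
$\xi\leftarrow\theta t/\|w\|^2$.\\
Otherwise \emph{drop} $i$: set $\xi\leftarrow-1/t$.
\STATE $W\leftarrow W+\xi\,(e_i-Wv_i)\,w\T$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}[One-pass rounding]\label{lem:round}
Let $V$ have $n$ rows and at most $k$ columns, which are orthonormal, and let
$[W,J]=\Round(V,\eps)$. The rows of $W$ outside $J$ are zero,
\[
\Ex|J|\le k/\eps+5k,
\]
and every fixed $A\in\R^{m\times n}$ satisfies
\[
\Ex\FS{A-AWV\T}\le(1+\eps)\FS{A-AVV\T}.
\]
The procedure can be carried out in time $O(nk(k+|J|))$.
\end{lemma}

\begin{proof}
Let $w_j\T$ denote the current $j$th row of $W$, and let $b_j=A(e_j-Wv_j)$ be the
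current $j$th column of the residual $A-AWV\T$. In step $i$ we have $w=w_i$.

\medskip\noindent\emph{The update.}
Step $i$ replaces $w_i$ by $(1+\xi t)w_i$, which is zero if $i$ is dropped. It
replaces every other $w_j$ by $w_j-\xi(w_j\T v_i)w$, so zero rows stay zero.
Hence all rows outside $J$ are zero at the end.

Before step $i$ there is a symmetric matrix $H$ with $w_j=Hv_j$ for all
$j\ge i$. Initially $H=I$. If the claim holds before step $i$, then
$w_j\T v_i=v_j\T Hv_i=v_j\T w$ for $j>i$, and so it holds before the next step
with $H-\xi ww\T$. Consequently, the unvisited rows and the residual columns obey
the same rule:
\begin{equation}\label{eq:rule}
w_j\leftarrow w_j-\xi\,(v_j\T w)\,w_i\quad(j>i),\qquad\qquad
b_j\leftarrow b_j-\xi\,(v_j\T w)\,b_i\quad(\text{all }j).
\end{equation}
Storing only $H$ and the kept rows, each step takes time $O(k^2+k|J|)$.

\medskip\noindent\emph{The coin.}
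Consider a step $i$ that is not skipped. Let $\Ex_i$ denote expectation given the
earlier steps, and put $d=\|w\|^2+\theta t^2$. If $t=0$ then $\xi=0$. Otherwise
\[
\Ex_i\,\xi=\frac{\theta t}{d}-\frac{\theta t}{d}=0,\qquad
\Ex_i\,\xi^2=\frac{\theta^2t^2}{d\,\|w\|^2}+\frac\theta d=\frac{\theta}{\|w\|^2}.
\]
Now $\sum_j(v_j\T w)^2=\|Vw\|^2=\|w\|^2$. Thus, for any index set $L$ and any
vectors $x_j$ determined by the earlier steps,
\begin{equation}\label{eq:var}
\Ex_i\sum_{j\in L}\|x_j-\xi\,(v_j\T w)\,x_i\|^2\le
\sum_{j\in L}\|x_j\|^2+\theta\|x_i\|^2 .
\end{equation}
Also $\|v_i\|\le1$, so $1=t+w\T v_i\le|t|+\|w\|$. By Cauchy--Schwarz,
$1\le(1+1/\theta)\,d=(2+1/\eps)\,d$, that is,
\begin{equation}\label{eq:p}
p\le(2+1/\eps)\|w_i\|^2 .
\end{equation}

\medskip\noindent\emph{The potentials.}
Let $\lambda=(1+\eps)(2+1/\eps)\le1/\eps+5$. With all quantities evaluated after
step $i$, define
\begin{equation}\label{eq:pot}
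\Phi_i=\sum_{j=1}^n\|b_j\|^2+\eps\sum_{j>i}\|b_j\|^2,\qquad\qquad
\Psi_i=|J|+\lambda\sum_{j>i}\|w_j\|^2 .
\end{equation}
Step $i$ removes the $i$th term from the last sum of each potential and
applies~\eqref{eq:rule}. By~\eqref{eq:var} and~\eqref{eq:p}, with $b_i$ and $w_i$
evaluated before the step,
\begin{equation}\label{eq:drift}
\begin{aligned}
\Ex_i\Phi_i-\Phi_{i-1}&\le\bigl(-\eps+(1+\eps)\theta\bigr)\|b_i\|^2=0,\\
\Ex_i\Psi_i-\Psi_{i-1}&\le p-\lambda(1-\theta)\|w_i\|^2
=p-(2+1/\eps)\|w_i\|^2\le0 .
\end{aligned}
\end{equation}
A skipped step cannot increase either potential. Therefore
\[
\Ex\FS{A-AWV\T}=\Ex\Phi_n\le\Phi_0=(1+\eps)\FS{A-AVV\T},\qquad
\Ex|J|=\Ex\Psi_n\le\Psi_0\le\lambda k.\qedhere
\]
\end{proof}

\section{Input-sparsity-time CUR}\label{sec:rand}

\subsection{Algorithm description}
Algorithm~\ref{alg:cur} calls $\Round$ once for the columns and once for the
rows. Since $W$ and $Y$ vanish outside the rows $J$ and $K$, we have $CW_J=AW$
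and $Y_K\T R=Y\T A$. Hence
\begin{equation}\label{eq:cur}
CUR=ZY\T A,\qquad\rank(U)\le k .
\end{equation}
(If $AW=0$, then $Z$ has no columns, $K$ is empty, and both products are zero.)
To bound the size and the time on every run, we impose a cap: as soon as either
call has kept more than $60k/\eps$ indices, the algorithm stops and returns the
empty decomposition.

\begin{algorithm}[ht]
\caption{An optimal CUR in input-sparsity time}\label{alg:cur}
\textbf{Input:} $A\in\R^{m\times n}$; $1\le k<\rank(A)$; $0<\eps<1$.\\
\textbf{Output:} $C$, $U$, $R$.
\begin{algorithmic}[1]
\STATE $V=\SketchSVD(A,k,\eps)$.
\STATE $[W,J]=\Round(V,\eps)$. Let $C$ be the columns of $A$ indexed by $J$.
\STATE Compute an orthonormal basis $Z=CW_J\Theta$ of the column span of $CW_J$.
\STATE $[Y,K]=\Round(Z,\eps)$. Let $R$ be the rows of $A$ indexed by $K$.
\STATE $U=W_J\,\Theta\,Y_K\T$.
\end{algorithmic}
\end{algorithm}

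\subsection{Running time analysis}
Line 1 takes time $O(\nnz(A)+m+nk^6/\eps^4)$. Lines 2 and 4 take
$O(\nnz(A)+(m+n)k^2/\eps)$, including the extraction of $C$ and $R$. In line 3,
forming $CW_J$ and finding $Z$ and $\Theta$ by Gram--Schmidt takes
$O(mk^2/\eps)$. Line 5 takes $O(k^3/\eps^2)$. The sum is
\[
O(\nnz(A)+mk^2/\eps+nk^6/\eps^4).
\]

\subsection{Error bounds}

\begin{theorem}\label{thm:rand}
Algorithm~\ref{alg:cur} has $c,r\le60k/\eps$ and $\rank(U)\le k$. With
probability at least $0.6$,
\[
\FS{A-CUR}\le(1+70\eps)\FS{A-A_k}.
\]
\end{theorem}

\begin{proof}
Fix a matrix $V$ for which the bound of Lemma~\ref{lem:svd} holds, and run the
remaining lines without the cap. We apply Lemma~\ref{lem:round} to $A\T$ and $Z$,
conditionally on $Z$, and then to $A$ and $V$:
\begin{align*}
\Ex\FS{A-ZY\T A}&\le(1+\eps)\,\Ex\FS{A-ZZ\T A}\\
&\le(1+\eps)\,\Ex\FS{A-AWV\T}\\
&\le(1+\eps)^2\FS{A-AVV\T}\ \le\ (1+\eps)^3\tau\ \le\ (1+7\eps)\tau .
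\end{align*}
The second inequality holds because the columns of $AWV\T$ lie in the span of
$Z$. By~\eqref{eq:cur}, the variable $\FS{A-CUR}-\tau$ is nonnegative and has
mean at most $7\eps\tau$. The variables $|J|$ and $|K|$ have mean at most
$6k/\eps$. By Markov's inequality, with probability at least $0.7$ none of the
three exceeds ten times its bound, and then the cap has no effect. The overall
success probability is at least $0.9\cdot0.7>0.6$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}\label{sec:pad}
It remains only to turn $\rank(U)\le k$ into an equality, which a small
perturbation does. Add arbitrary columns and rows of $A$ until $c,r\ge k$,
extending $U$ by zeros. If $\rank(U)<k$, replace the zeros among the first $k$
singular values of $U$ by
\[
\eta=\frac{\eps\mu}{1+\FN C\FN R},\qquad\text{where }0<\mu\le\FN{A-CUR}.
\]
Since $A\ne CUR$, the choice $\mu=\|(A-CUR)x\|/\|x\|$ with a Gaussian vector $x$
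is valid almost surely, and its cost is within the stated running time. Now $U$
has rank $k$, and $CUR$ has moved by at most $\eta\FN C\FN R\le\eps\mu$ in
Frobenius norm. The squared error grows by a factor of at most $(1+\eps)^2$.
Dividing $\eps$ by an absolute constant completes the proof.\qed

\section{Deterministic CUR}\label{sec:det}

\subsection{Algorithm description}
We use the method of conditional expectations. In the setting of
Lemma~\ref{lem:round}, put $\rho=\FS{A-AVV\T}\ge\tau>0$ and combine the
potentials~\eqref{eq:pot} into
\[
\Gamma_i=\frac{\Phi_i-\rho}{\eps\rho}+\frac{\Psi_i}{\lambda k}.
\]
\emph{Greedy rounding} of $V$ with respect to $A$ is Algorithm~\ref{alg:round}
with each coin toss replaced by an outcome that minimizes $\Gamma_i$ among the
(at most two) outcomes of positive probability. The deterministic CUR algorithm
is Algorithm~\ref{alg:cur} with $V=V_k$ in line 1, and with greedy rounding with
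respect to $A$ in line 2 and to $A\T$ in line 4.

\subsection{Running time analysis}
Let $a_j=Ae_j$ and $X=AW$. After step $i$, set $\omega_j=1$ for $j\le i$ and
$\omega_j=1+\eps$ for $j>i$, and let
\[
\alpha=\sum_j\omega_j\|a_j\|^2,\qquad M=\sum_j\omega_ja_jv_j\T,\qquad
G=\sum_{j>i}v_jv_j\T .
\]
Then
\[
\Phi_i=\alpha-2\Tr(X\T M)+\Tr\bigl(X(I+\eps G)X\T\bigr),\qquad
\Psi_i=|J|+\lambda\Tr(HGH).
\]
Step $i$ changes one term in each of $\alpha$, $M$ and $G$. It adds
$\xi(a_i-Xv_i)w\T$ to $X$ and $-\xi ww\T$ to $H$. Both outcomes can therefore be
evaluated in time $O(mk^2)$. The second call is the same with $m$ and $n$
exchanged. With the bounds on $c$ and $r$ below, the total time is
\[
O\bigl(mn\min\{m,n\}+mnk^2+(m+n)k^2/\eps\bigr).
\]
As $k<\min\{m,n\}$, this is within the bound $O(mn^3k/\eps)$ of~\cite{BW}.

\subsection{Error bounds}

\begin{theorem}\label{thm:det}
The deterministic algorithm has $c,r\le2k/\eps+10k$, $\rank(U)\le k$, and
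\[
\FS{A-CUR}\le(1+8\eps)\FS{A-A_k}.
\]
\end{theorem}

\begin{proof}
By~\eqref{eq:drift}, greedy rounding never increases $\Gamma_i$, so
$\Gamma_n\le\Gamma_0\le2$. Both terms of $\Gamma_n$ are nonnegative, because
$\Phi_n=\FS{A-AWV\T}\ge\rho$. Hence each is at most $2$, which says that
\[
\FS{A-AWV\T}\le(1+2\eps)\FS{A-AVV\T},\qquad|J|\le2\lambda k\le2k/\eps+10k .
\]
The same holds for $A\T$ and $Z$. The chain of inequalities in the proof of
Theorem~\ref{thm:rand} now gives
$\FS{A-CUR}\le(1+2\eps)^2\tau\le(1+8\eps)\tau$.
\end{proof}

For rank exactly $k$ and error $1+\eps$, proceed as in Section~\ref{sec:pad} with
$\mu=\FN{A-CUR}$.

\section{Lower bound}\label{sec:lower}
For completeness, we verify that $c$, $r$ and $\rank(U)$ are optimal up to
constants, as stated in~\cite{BW}. The instance is a symmetric form of the block
construction used for column selection in~\cite{DV,BDM,GS}.

\begin{theorem}\label{thm:lower}
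For every $k\ge1$ and $0<\eps\le1/3$ there is a matrix $A$ for which every
$(1+\eps)$-error CUR has $c,r\ge k/(6\eps)$ and $\rank(U)\ge(1-\eps)k$.
\end{theorem}

\begin{proof}
Let $N=\lceil\eps^{-2}\rceil$, and let $A$ be block diagonal with $k$ blocks
equal to $(I_N+\mathbf 1\mathbf 1\T)^{1/2}$. The top $k$ squared singular values
of $A$ equal $N+1$ and the others equal $1$, so $\tau=k(N-1)$. If
$\rank(U)=u\le k$, the error is at least $\tau+(k-u)(N+1)$. This forces
$k-u\le\eps k$.

Suppose that $C$ contains $c_j$ distinct columns of block $j$. Different blocks
are orthogonal, and any $q$ columns of one block have Gram determinant $q+1$.
Each unchosen column of block $j$ is therefore at squared distance
$(c_j+2)/(c_j+1)$ from the span of $C$. By Cauchy--Schwarz,
\[
(1+\eps)\tau\ge\sum_{j=1}^k(N-c_j)\frac{c_j+2}{c_j+1}
=\sum_{j=1}^k\Bigl(N-1-c_j+\frac{N+1}{c_j+1}\Bigr)
\ge\tau-c+\frac{Nk^2}{c+k}.
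\]
We may assume $c\le k/\eps$. Then $c$ and $\eps\tau$ are both at most $\eps kN$,
so $c+k\ge k/(2\eps)$ and $c\ge k/(6\eps)$. Since $A$ is symmetric, the same
bound holds for $r$.
\end{proof}

\end{document}
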